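# Sharp simultaneous inference for density modification based reliability sensitivity indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Density modification indices measure how a failure probability reacts when an input law is perturbed under $K$ moment constraints. One Monte Carlo sample estimates them for all perturbations, but the central limit theorem of Lemaître et al. covers one perturbation of one model at a time. This paper proves a central limit theorem that is uniform over perturbations and over models, together with a finite-sample bound. The resulting confidence band is computable and has asymptotically exact level. With $n$ observed failures, it covers all perturbations whose importance weights have kurtosis $o(n/\log^3 n)$. If $\hat\kappa$ is the empirical kurtosis, simultaneity raises the critical value by about $\sqrt{2\log\log\hat\kappa}$ for $K=1$ and by about $\sqrt{2\lfloor K/2\rfloor\log\hat\kappa}$ for $K\ge2$. Both constants are optimal among all estimators.

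## 1 Introduction

Reliability studies use a computer code to decide whether a system fails, and describe its uncertain inputs by probability laws. These laws are often poorly known. A flood study, for example, may rest on a flow distribution fitted to a short record. The analyst then needs to know how far the computed risk would move under another distribution.

Let $G:\mathbb R^d\to\mathbb R$ be the code, $f$ the density of the input $\mathbf X$, and $P=\mathbb P(G(\mathbf X)<0)>0$ the failure probability. Lemaître, Sergienko, Arnaud, Bousquet, Gamboa and Iooss [16] perturb $f$ under moment constraints, and define an index that compares the perturbed failure probability with $P$. Their main result is a central limit theorem (CLT) for the estimator of this index, with the model and the perturbation both fixed. In applications, however, the index is plotted against the perturbation and conclusions are drawn from the whole curve.

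The method has since been extended to quantiles [21] and to perturbations on Fisher spheres [12, 14]. To our knowledge, the limit theorems in this line of work remain pointwise. In [12], the largest usable perturbation is set by an empirical rule, and confidence intervals for extremal indices are left to future work.

General theory gives partial answers. The empirical moment generating function satisfies a functional CLT on fixed compact sets (see [11]). On unbounded sets, iterated logarithm behaviour is known for particular laws, such as the Gaussian and gamma laws [2, 18]. Relative deviation bounds [6] apply to arbitrary laws, but their complexity term is a multiple of the pseudo-dimension times $\log n$, even at a mild perturbation. Gaussian approximations of suprema [4] require moments of an envelope function, which standardised importance weights need not have.

Three questions therefore arise.

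- Over which perturbations does the Gaussian approximation hold simultaneously, in particular when failure is rare?
- How should the intervals of [16] be widened so that they cover the whole curve?
- Could another estimator give a narrower band?

We answer them with no regularity assumption on $f$ or $G$, and with constants that depend neither on $P$ nor on $d$. The approximation holds on the range given by Lyapunov's condition, up to a logarithmic factor. The widening is an explicit function of $K$ and of an empirical moment ratio, and its leading constant cannot be reduced. The idea of a scale-dependent additive correction comes from multiscale testing [10].

Section 2 describes the perturbations. Section 3 states the main results, and Section 4 applies them to two test cases. Section 5 discusses their limits. All proofs are in the appendices.

## 2 Families of input perturbations

Let $g:\mathbb R^d\to\mathbb R^K$ be measurable, let $\psi(\lambda)=\log\int e^{\langle\lambda,g\rangle}f$, and let $\operatorname{Dom}\psi=\{\psi<\infty\}$. The perturbed densities of [16] minimise the Kullback–Leibler divergence to $f$ for a prescribed mean of $g$. They have the form [7]
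$$
f_\lambda(\mathbf x)=w_\lambda(g(\mathbf x))f(\mathbf x),\qquad w_\lambda(z)=e^{\langle\lambda,z\rangle-\psi(\lambda)},\qquad\lambda\in\operatorname{Dom}\psi .
$$
We index perturbations by $\lambda$, and call $(d,f,G,g)$ a *model*. In [16] the inputs are independent and $g$ involves only one of them. Neither restriction is needed here.

**Mean shifting.** This is the case $K=1$, $g(\mathbf x)=x_i$.

**Variance shifting.** This is the case $K=2$, $g(\mathbf x)=(x_i,x_i^2)$. The family also contains all joint shifts of mean and variance.

**Size of a family.** Fix $p>2$ throughout, and set
$$
\theta=\frac12-\frac1p,\qquad b=1+\frac1{2\theta},\qquad r=\lfloor K/2\rfloor .
$$
For $k\ge1$, define
$$
\ell(k)=\begin{cases}\log\log(ek)&\text{if }K=1,\\ r\log k&\text{if }K\ge2.\end{cases}
$$
Let $\mathcal F$ be the set of functions $z\mapsto ae^{\langle\lambda,z\rangle}+c$, with $a,c\in\mathbb R$ and $\lambda\in\mathbb R^K$. For a probability $Q$ on $\mathbb R^K$, write $Qh=\int h\,dQ$, write $\|\cdot\|_{p,Q}$ for the $L^p(Q)$ norm, and write $\|\cdot\|_Q$ for the $L^2(Q)$ norm.

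Let $\mathcal H_Q(k,\eta)$ be the set of $h\in\mathcal F$ with $\|h\|_Q\le1$ that can be split into measurable functions as
$$
h=h'+h'',\qquad\|h'\|_{p,Q}\le k^\theta,\qquad\|h''\|_Q\le\eta .
$$
Let $\mathcal N(\mathcal H,v)$ be the least size of a $v$-net of $\mathcal H$ for $\|\cdot\|_Q$, the net being contained in $\mathcal H$. The following tool is proved in Appendix B.

**Lemma 2.1.** *For each $\varepsilon>0$ there is $C=C(K,p,\varepsilon)$ such that, for all $Q$, all $k\ge1$ and all $u\in(0,1]$ with $u\ge2\eta$,*
$$
\log\mathcal N(\mathcal H_Q(k,\eta),10u)\le(1+\varepsilon)\ell(k)+C\log(2/u).
$$

## 3 Estimation and simultaneous properties of the sensitivity indices

Let $P_\lambda$ be the failure probability under $f_\lambda$, and let $R_\lambda=P_\lambda/P$. The index of [16] is $S_\lambda=s(R_\lambda)$, where $s(x)=x-1$ for $x\ge1$ and $s(x)=1-1/x$ for $0<x<1$. We set $s(x)=-\infty$ for $x\le0$. Since $s$ is monotone, a band for $R$ gives a band for $S$.

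Suppose that $n$ out of $N$ independent runs of the code fail. Given $n$, the values $Z_1,\dots,Z_n$ of $g$ at the failing inputs are independent. Their common law $\mu$ is that of $g(\mathbf X)$ given failure. Let $\mu_n$ be their empirical measure. Then $R_\lambda=\mu w_\lambda$, and the estimator of [16] is $s(\hat R_\lambda)$ with $\hat R_\lambda=\mu_nw_\lambda$. Put
$$
\sigma_\lambda=\|w_\lambda-R_\lambda\|_\mu,\qquad\hat\sigma_\lambda=\|w_\lambda-\hat R_\lambda\|_{\mu_n},\qquad T(\lambda)=\frac{\sqrt n(\hat R_\lambda-R_\lambda)}{\hat\sigma_\lambda}.
$$
The asymptotic variance in [16, Proposition 3.2] simplifies to $s'(R_\lambda)^2\sigma_\lambda^2/P$. When $\sigma_\lambda>0$, that result is thus equivalent to the convergence of $T(\lambda)$ to a standard normal law.

**Definition 3.1.** The *Lyapunov ratio* of a perturbation and its empirical version are
$$
\kappa_\lambda=\left(\frac{\|w_\lambda-R_\lambda\|_{p,\mu}}{\sigma_\lambda}\right)^{1/\theta},\qquad
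\hat\kappa_\lambda=\left(\frac{\|w_\lambda-\hat R_\lambda\|_{p,\mu_n}}{\hat\sigma_\lambda}\right)^{1/\theta}.
$$
Each is set to $+\infty$ when its denominator is zero or infinite.

For $p=4$ these ratios are kurtoses, and $b=3$. Lyapunov's condition for the pointwise CLT reads $\kappa_\lambda=o(n)$.

In the next two propositions, probabilities are conditional on $n$. Recall that $n/(NP)\to1$ in probability whenever $NP\to\infty$, however small $P$ is.

**Proposition 3.1 (finite samples).** *Let $\varepsilon\in(0,1)$. There are constants $C\ge1$ and $c_0>0$, depending only on $(K,p,\varepsilon)$, with the following property. Take any model, any $n\ge1$ and any $\alpha\in(0,1)$, and put*
$$
t(k)=(1+\varepsilon)\sqrt{2\ell(k)+2\log(C/\alpha)} .
$$
*With probability at least $1-\alpha$, both statements below hold.*

*(a) If $t(n)^2<n$, then for every $\lambda\in\operatorname{Dom}\psi$,*
$$
|\hat R_\lambda-R_\lambda|\le\frac{t(n)}{\sqrt{n-t(n)^2}}\max(\sigma_\lambda,\hat\sigma_\lambda).
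$$

*(b) For every $\lambda$ with $\kappa_\lambda\le c_0n/\log^b(3n/\alpha)$, we have $\hat\sigma_\lambda>0$ and $|T(\lambda)|\le t(\hat\kappa_\lambda)$.*

The proof is in Appendix C. To treat all $d$ inputs together, replace $\alpha$ by $\alpha/d$.

For large $n$, simulation removes the unspecified constant $C$, with no further run of the code. Let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data, and set
$$
W^*(\lambda)=\frac1{\sqrt n}\sum_{j=1}^ne_j\frac{w_\lambda(Z_j)-\hat R_\lambda}{\hat\sigma_\lambda},\qquad\pi(k)=(1+\varepsilon)\sqrt{2\ell(k)} .
$$
Given a set $\Lambda$ of perturbations, let $\hat c$ be the $(1-\alpha)$-quantile, conditionally on the data, of
$$
M^*=\sup_{\lambda\in\Lambda,\ \hat\sigma_\lambda>0}\{|W^*(\lambda)|-\pi(\hat\kappa_\lambda)\}.
$$
Our main result is the following.

**Proposition 3.2 (uniform CLT and exact band).** *Fix $K,p,\varepsilon,\alpha$. Consider any sequence of models with $n\to\infty$, and nonrandom Borel sets $\Lambda=\Lambda^{(n)}\subset\operatorname{Dom}\psi$ such that*
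$$
\sup_{\lambda\in\Lambda}\kappa_\lambda=o(n/\log^bn).\tag{1}
$$

*(a) Let $\phi\ge1$ be nondecreasing, with $\phi(k)^2/\ell(k)\to\infty$ as $k\to\infty$. The samples can be coupled with centred Gaussian processes $W$ of covariance $\operatorname{Corr}_\mu(w_\lambda,w_{\lambda'})$ so that*
$$
\sup_{\lambda\in\Lambda}\frac{|T(\lambda)-W(\lambda)|}{\phi(\kappa_\lambda\vee\hat\kappa_\lambda)}\longrightarrow0\quad\text{in probability.}
$$

*(b) Assume also that $\inf_\Lambda\kappa_\lambda=O(1)$, and put $\hat u_\lambda=\hat\sigma_\lambda(\hat c+\pi(\hat\kappa_\lambda))/\sqrt n$. Then*
$$
\mathbb P\Big(s(\hat R_\lambda-\hat u_\lambda)\le S_\lambda\le s(\hat R_\lambda+\hat u_\lambda)\ \text{ for all }\lambda\in\Lambda\Big)\longrightarrow1-\alpha .
$$
*Moreover, whatever the set $\Lambda$, the quantile $\hat c$ is at most a constant depending only on $(K,p,\varepsilon,\alpha)$.*

The proof is in Appendix D. The band keeps a width of order $n^{-1/2}$ at each fixed perturbation. If $\hat c$ is computed on a larger set, for instance on all of $\operatorname{Dom}\psi$, the band remains asymptotically valid on $\Lambda$.

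Part (a) contains the CLT of [16] for the perturbations constructed there. Indeed, their moment condition means $2\lambda\in\operatorname{Dom}\psi$, and they assume this set to be open. Hence $p\lambda\in\operatorname{Dom}\psi$ for some $p>2$. Unless $\sigma_\lambda=0$, in which case the estimator is exact, it follows that $\kappa_\lambda<\infty$, and one takes $\Lambda=\{\lambda\}$.

The last result of this section shows that $\ell$ cannot be replaced by a smaller multiple of itself, whichever estimator is used.

**Proposition 3.3 (optimality).** *Take two independent inputs, uniform on $[0,1]$, and $g(\mathbf x)=(x_1,\dots,x_1^K)$. Let $P_N\to0$ and $k_N\to\infty$, with $k_N=o(NP_N)$. Let $\tilde R_\lambda$ be any estimators based on the $N$ runs, and let $\varepsilon\in(0,1)$. There are codes $G_N$, with failure probabilities $(1+o(1))P_N$, such that with probability tending to one some $\lambda$ satisfies*
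$$
\kappa_\lambda\vee\hat\kappa_\lambda\le k_N
\quad\text{and}\quad
|\tilde R_\lambda-R_\lambda|\ge(1-\varepsilon)\max(\sigma_\lambda,\hat\sigma_\lambda)\sqrt{\frac{2\ell(k_N)}n}.
$$

The proof is in Appendix E. A band with a smaller leading constant therefore has worst-case coverage tending to zero. The choice $k_N=NP_N/\log(NP_N)$ shows that Proposition 3.1(a) is sharp as well.

## 4 Test cases

### 4.1 Hyperplanes and convex failure domains

Condition (1) can sometimes be checked in advance. The next result, proved in Appendix F, includes the hyperplane example of [16].

**Proposition 4.1.** *Let $\mathbf X$ be standard Gaussian, and let $\{G<0\}$ be convex. Shifting the mean of one input by $\delta\ne0$ gives $\kappa_\delta\le C_pe^{p\delta^2}$, where $C_p$ depends only on $p$.*

Let $\gamma<1/2$, and choose $2<p<1/\gamma$. Proposition 3.2 then applies to all shifts with $0<\delta^2\le\gamma\log n$, for every dimension and every failure probability.

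The threshold $1/2$ is sharp even for a single perturbation. For an input with no influence the weights are lognormal, and their sum has a non-Gaussian limit when $\delta^2=\gamma\log n$ with $1/2<\gamma<2$ [3].

### 4.2 Extremal indices

When the band covers the curve, $\sup_\Lambda S_\lambda$ lies between the suprema of its lower and upper edges. The same holds for the infimum. A Fisher sphere in an exponential family is one possible set $\Lambda$. For Gaussian laws truncated to a fixed interval, for instance, $K=2$. Under the assumptions of Proposition 3.2, this gives confidence intervals for the failure probability version of the extremal indices of [12].

## 5 Discussion

### 5.1 Conclusion on the method

The estimator of [16] supports inference on whole sensitivity curves, at a cost that is optimal in the worst case. The squared critical value grows doubly logarithmically in $\hat\kappa$ for mean shifts, and logarithmically for joint shifts of mean and variance. A third constraint adds nothing to the leading term.

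### 5.2 Limits and further work

A factor $\log^bn$ separates (1) from Lyapunov's condition, and we do not know whether it can be removed. Condition (1) also involves the unknown law $\mu$. It has to be checked from structural information, as in Section 4.1, or from the bound $f/P$ on the input density given failure.

The lower bound uses irregular codes, so smoothness of $G$ may allow narrower bands. Importance sampling designs are not treated here.

# Appendices

## A Published results used in the proofs

Constants $C$ depend only on $(K,p,\varepsilon)$ and may change from line to line. Constants $C_k$ may also depend on $k$. Write $[h]_B=\max(-B,\min(h,B))$ and $\mathbb G_n=\sqrt n(\mu_n-\mu)$. Events defined through a finite-dimensional parameter are projections of Borel sets, hence measurable after completion.

**(T1) VC bounds.** The functions $\min(t_2,\max(t_1,h))$, with $h\in\mathcal F$ and $t_1\le t_2$, are computed by boundedly many arithmetic operations, comparisons and exponentials. They therefore form a VC-subgraph class [1, Theorem 8.14]. A subclass with envelope $F$ has a $v$-net of size at most $(2+\|F\|_Q/v)^V$, where $V=V(K)$ [22, Theorem 2.6.7].

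For fixed $B$, the process $\mathbb G_n$ is asymptotically equicontinuous on $\{[h]_B:h\in\mathcal F\}$, and the $L^2(\mu_n)$ distances on this class converge uniformly to the $L^2(\mu)$ distances. Both facts hold uniformly in $\mu$ [22, Section 2.8].

**(T2) Relative deviations** [17]. Let $\nu\in(0,1/2]$ and $q\in(0,1)$. With probability at least $1-q$, every union $H$ of at most two half-spaces satisfies
$$
|\mu_nH-\mu H|\le C(\nu+\mu H+\mu_nH)\sqrt{\frac{\log(1/(\nu q))}{n\nu}} .
$$

**(T3) Shallow cuttings** [20]. Take $m$ hyperplanes in general position in $\mathbb R^K$, with $K\ge2$, and let $1\le\rho\le m$. The set of points having at most $m/\rho$ hyperplanes below them is covered by $C\rho^r$ possibly unbounded simplices. The interior of each simplex meets at most $m/\rho$ hyperplanes.

**(T4) Chaining** [24, Theorem 8.1.6, applied to differences]. Let $\xi$ be a centred linear process such that $\xi(h)$ is sub-Gaussian with variance proxy $\|h\|_Q^2$. For a numerical constant $C_0\ge1$, with probability at least $1-2e^{-x^2}$,
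$$
\sup_{h_1,h_2\in\mathcal H,\ \|h_1-h_2\|_Q\le v}|\xi(h_1-h_2)|\le C_0\Big(\int_0^v\sqrt{\log\mathcal N(\mathcal H,u)}\,du+vx\Big).
$$

**(T5) Nazarov's inequality** [5, Lemma A.1]. Take $J\ge2$ jointly Gaussian variables with unit variances and arbitrary means. Their maximum falls in a given interval of length $v$ with probability at most $Cv\sqrt{\log J}$.

## B Proof of Lemma 2.1

Let $B^2=k(2/u)^{4/(p-2)}$. Since $Q(|h'|-B)_+^2\le k^{\theta p}B^{2-p}=u^2/4$, the class is contained in
$$
\mathcal H=\{h\in\mathcal F:\ \|h\|_Q\le1,\ \|(|h|-B)_+\|_Q\le u\}.
$$
Also $\ell(B^2)\le\ell(k)+C\log(2/u)$. For $Q$ uniform on a family of $m$ points, with repetitions allowed, we will cover $\mathcal H$ by at most
$$
\exp\{(1+\varepsilon)\ell(B^2)+C\log(2/u)\}
$$
balls of radius $5u$. This bounds the size of every subset with mutual distances greater than $10u$.

The latter bound extends to any $Q$. Multiply a finite separated subset by a factor slightly below one, so that all the inequalities become strict. By the law of large numbers they then hold for some empirical measure. Since a maximal separated subset is a net, the lemma follows.

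### B.1 One constraint

We may assume that $Q$ is not a point mass. Let $F$ be its distribution function, and let $\Gamma(x,y)=F(x\wedge y)(1-F(x\vee y))$. For $\lambda\ne0$, let $v_\lambda$ be the increasing function $e^{\lambda z}/\lambda$, centred and scaled to unit variance. Hoeffding's covariance formula gives
$$
\rho(\lambda,\lambda'):=Q(v_\lambda v_{\lambda'})=\iint\Gamma(x,y)\,dv_\lambda(x)\,dv_{\lambda'}(y).
$$
The kernel $\Gamma$ is totally positive of order two, because $F/(1-F)$ is nondecreasing. So is the kernel $e^{\lambda x}$. By the composition formula [13], so is $\rho$. The minor with rows $\lambda_1,\lambda_2$ and columns $\lambda_2,\lambda_3$ yields
$$
\rho(\lambda_1,\lambda_3)\le\rho(\lambda_1,\lambda_2)\rho(\lambda_2,\lambda_3)\qquad(\lambda_1<\lambda_2<\lambda_3).\tag{2}
$$
On the other hand, $\Gamma(x,y)\ge\Gamma(x,x)\Gamma(y,y)$. For independent $Z,Z'$ of law $Q$,
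$$
\int\Gamma(x,x)\,dv_\lambda(x)=\tfrac12\mathbb E|v_\lambda(Z)-v_\lambda(Z')|\ge\tfrac12Q|v_\lambda| .
$$
Hence
$$
\rho(\lambda,\lambda')\ge\tfrac14\,Q|v_\lambda|\,Q|v_{\lambda'}|.\tag{3}
$$

Write $h\in\mathcal H$ as $c+av_\lambda$, with $|a|,|c|\le1$. If $|a|\le4u$, then $h$ is within $4u$ of a constant. Otherwise, put $B'=B/(2u)$. Then $\|(|v_\lambda|-B')_+\|_Q\le1/4$, so
$$
Q|v_\lambda|\ge\frac{Q(|v_\lambda|\wedge B')^2}{B'}\ge\frac uB .
$$
Take $J$ such functions $v_\lambda$ at mutual distances greater than $u$, ordered by $\lambda$. Consecutive correlations are at most $1-u^2/2$. By (2) and (3),
$$
\frac{u^2}{4B^2}\le e^{-(J-1)u^2/2},\qquad\text{so}\qquad J\le1+4u^{-2}\log(2B/u).
$$
Discretising $a$ and $c$ with step $u$ gives the required cover.

### B.2 Several constraints

At the cost of a factor two, assume that the exponential in $h$ has a positive coefficient. Let $c$ be the value of $h$ at a point of the family where $|h|$ is smallest. Then $|c|\le1$, and
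$$
h-c=a(e^y-1),\qquad a>0,\quad y\text{ affine}.
$$
Let $h_+$ and $h_-$ be the positive and negative parts of $h-c$. We have $\|h-c\|_Q\le2$ and $\|(h_\pm-2B)_+\|_Q\le u$. It therefore suffices to approximate each of $c$, $h_+\wedge2B$ and $h_-\wedge2B$ within $u$.

**Positive part.** We first record a consequence of (T3). Given a finite family $E$ and $\rho\ge1$, there are at most $C\rho^r$ subfamilies, called containers, each of size at most $2|E|/\rho$. Every subfamily of size at most $|E|/\rho$ cut off by a half-space lies in a container.

This is trivial if $\rho>|E|$. Otherwise, each such subfamily is strictly separated by a nonvertical hyperplane, so we may perturb $E$ into general position. Treat upper and lower half-spaces separately, and apply point–hyperplane duality. A subfamily becomes the set of hyperplanes below a point, which may be taken interior to a simplex of (T3). Use as container the hyperplanes that cross this simplex or lie wholly below it. There are at most $|E|/\rho$ of each kind.

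Now take $J=\lceil V/\varepsilon\rceil$ and $\tau=B^{1/J}$. The nested sets $H_j=\{h_+>2\tau^j\}$ are cut off by half-spaces, and $QH_j\le\tau^{-2j}$. Starting with the whole family $E_0$, we construct $E_j\supset H_j$ with $QE_j\le2\tau^{-2j}$. If $QE_{j-1}\le\tau^{-2j}$, keep $E_j=E_{j-1}$. Otherwise choose a container in $E_{j-1}$, with $\rho=\tau^{2j}QE_{j-1}\le2\tau^2$.

There are at most $(C\tau^{2r})^J\le CB^{2r}$ possible sequences $(E_j)_{j\le J}$. For each of them,
$$
h_+\wedge2B\le F:=\sum_{j=0}^J2\tau^{j+1}\mathbf 1_{E_j},\qquad\|F\|_Q\le3(J+1)\tau .
$$
By (T1), the functions $h_+\wedge2B$ have a $u$-net whose size has logarithm at most $(2r+\varepsilon)\log B+C\log(2/u)$.

**Negative part.** We bound an envelope by peeling, in the spirit of [23]. Among the vectors $(z,1)$, choose a basis of their span with maximal volume. By Cramer's rule, every vector of the family has coordinates in $[-1,1]$ in this basis. So for every affine $y$ and every point $z$, some basis point $z'$ satisfies $|y(z')|\ge|y(z)|/(K+1)$.

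Fix $t>0$. Remove such bases successively, $j_t=\lfloor16(K+1)^2m/t^2\rfloor$ times or until no point remains. This procedure does not depend on $h$.

Suppose that a remaining point $z$ has $h_-(z)>t$. Then $a>t$ and $a|y(z)|>t$. The point $z$ and one point from each removed basis all satisfy
$$
|h-c|\ge\frac a2\min(|y|,1)\ge\frac t{2(K+1)} .
$$
These $j_t+1$ points contradict $\|h-c\|_Q\le2$.

The envelope $F=\sup_h(h_-\wedge2B)$ therefore satisfies $Q(F>t)\le16(K+1)^3/t^2$. Integrating gives $\|F\|_Q^2\le C\log(4B)$. By (T1), the functions $h_-\wedge2B$ have a $u$-net whose size has logarithm at most $\varepsilon\log B+C\log(2/u)$. Since $\ell(B^2)=2r\log B$ and $r\ge1$, the proof is complete. ∎

## C Proof of Proposition 3.1

It is enough to treat small $\varepsilon$ and to obtain a factor $1+O(\varepsilon)$ in place of $1+\varepsilon$. Put $\eta_n=(\log3n)^{-1/2}$, and define the nested random classes
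$$
\mathcal K(n)=\{h\in\mathcal F:\ \mu h=0,\ \|h\|_\mu\le1,\ \|h\|_{\mu_n}\le1\},
$$
$$
\mathcal K(k)=\mathcal K(n)\cap\mathcal H_\mu(k,\eta_n)\cap\mathcal H_{\mu_n}(k,0)\qquad(1\le k<n).
$$

**Lemma C.1.** *With probability at least $1-\alpha$, for all $k\in[1,n]$ and all $h\in\mathcal K(k)$,*
$$
\sqrt n|\mu_nh|\le(1+\varepsilon)\sqrt{2\ell(k)+2\log(C/\alpha)} .
$$

*Proof.* The classes are symmetric. We show that, for fixed $k$ and $t>0$,
$$
\mathbb P\Big(\sup_{\mathcal K(k)}\sqrt n\,\mu_nh>t\Big)\le C\exp\{(1+\varepsilon)\ell(k)-(1-12\varepsilon)t^2/2\}.\tag{4}
$$
The lemma then follows, after rescaling $\varepsilon$, from a union bound over $k_j=n\wedge\ell^{-1}(j)$, $j\ge0$. One takes $t_j$ with $(1-12\varepsilon)t_j^2/2=(1+2\varepsilon)j+\log(C'/\alpha)$ and $C'$ large. In proving (4), we may assume that $t^2\ge\ell(k)$ and that $t$ exceeds a large constant.

*Symmetrisation.* Following [9], we use a large ghost sample. Let $L=\lceil1/\varepsilon\rceil$. Draw an $n\times L$ array of independent points of law $\mu$, with empirical measure $Q$. Obtain $Z_j$ by choosing an entry of row $j$ uniformly at random. The other entries form an independent sample, with empirical measure $\mu'$.

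Suppose that $h\in\mathcal K(k)$ has $\sqrt n\,\mu_nh>t$, and let $A^2=12/\varepsilon$. By Markov's inequality, with conditional probability at least $1-(1+\varepsilon)^{-2}-3/A^2\ge\varepsilon/4$,
$$
\|h\|_{\mu'}\le1+\varepsilon,\quad\sqrt n|\mu'h|\le A,\quad\|h'\|_{p,\mu'}\le Ak^\theta,\quad\|h''\|_{\mu'}\le A\eta_n .
$$
Here $h=h'+h''$ is the decomposition under $\mu$. The last two conditions are omitted if $k=n$.

Let $\mathcal P=\mathcal H_Q(A^{1/\theta}k,A\eta_n)$ if $k<n$, and $\mathcal P=\mathcal H_Q(Ln,0)$ if $k=n$. Then $h/(1+\varepsilon)\in\mathcal P$. For $k<n$, join the decompositions on the two samples, averaging over repeated points. For $k=n$, use $\|h\|_{p,Q}\le(Ln)^\theta\|h\|_Q$.

Put $\xi=\sqrt n(\mu_n-Q)=(1-1/L)\sqrt n(\mu_n-\mu')$. The left side of (4) is at most $4/\varepsilon$ times the probability that
$$
\text{some }h\in\mathcal P\text{ has }\|h\|_{\mu_n}\le1\text{ and }\xi(h)\ge(1-3\varepsilon)t.\tag{5}
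$$
From now on we condition on the array, which fixes $\mathcal P$.

*One function.* We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ from [8]. It holds because the difference of the logarithms vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. If $\|h\|_Q\le1$, the arithmetic–geometric mean inequality across rows gives
$$
\mathbb E\exp\{n\beta\mu_nh-n\beta^2\mu_nh^2/6\}\le\big(Qe^{\beta h-\beta^2h^2/6}\big)^n\le e^{n\beta Qh+n\beta^2/3}.
$$
Taking $\beta=x/\sqrt n$ with $x>0$, we obtain
$$
\mathbb P(\xi(h)\ge x,\ \|h\|_{\mu_n}\le1)\le e^{-x^2/2}.\tag{6}
$$

*Chaining.* Apply Lemma 2.1, using $\mathcal P\subset\mathcal H_Q(Ln,0)$ at small scales. For $u\le1$,
$$
\log\mathcal N(\mathcal P,u)\le(1+\varepsilon)\ell(k)+C\log(2/u)+C\log(3n)\mathbf 1_{\{u<20A\eta_n\}} .
$$
The last term is at most $C/u^2$, and its square root has integral at most $C$.

By Hoeffding's lemma in each row, $\xi(h)$ has variance proxy at most $L\|h\|_Q^2$. Take $v=\varepsilon/(3C_0\sqrt L)$. By (T4), except with probability $2e^{-t^2}$, the oscillation of $\xi$ on $\mathcal P$ at distance $v$ is at most
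$$
C_0\sqrt L\big(v\sqrt{2\ell(k)}+C+vt\big)\le2\varepsilon t .
$$
In that case, (5) forces some point $h_0$ of a fixed $v$-net to satisfy
$$
\xi(h_0)\ge(1-5\varepsilon)t,\qquad\|h_0\|_{\mu_n}\le1+v\sqrt L\le1+\varepsilon .
$$
The net has at most $Ce^{(1+\varepsilon)\ell(k)}$ points. Applying (6) to each $h_0/(1+\varepsilon)$ proves (4). ∎

**Proof of (a).** We may assume $\sigma_\lambda<\infty$. Let $\Delta=\hat R_\lambda-R_\lambda$. Under both $\mu$ and $\mu_n$, the second moment of $w_\lambda-R_\lambda$ is at most $\max(\sigma_\lambda,\hat\sigma_\lambda)^2+\Delta^2$. Lemma C.1 with $k=n$ gives
$$
n\Delta^2\le t(n)^2\{\max(\sigma_\lambda,\hat\sigma_\lambda)^2+\Delta^2\},
$$
which is the claim.

**Proof of (b).** Put $\mathcal L=\log(3n/\alpha)$. If some $\lambda$ meets the condition in (b), then $\mathcal L/n\le c_0$. Let $\nu=C_1\mathcal L/n$, choosing first $C_1$ large and then $c_0$ small. With probability at least $1-\alpha$, Lemma C.1 holds at level $\alpha/2$, and (T2) gives
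$$
\mu H\ge\nu\ \Longrightarrow\ \mu_nH\ge(1-\varepsilon)\mu H.\tag{7}
$$

Let $h=h_\lambda=(w_\lambda-R_\lambda)/\sigma_\lambda$, and define
$$
t_h=\inf\{t\ge0:\mu(|h|>t)<\nu\},\qquad h'=[h]_{t_h},\qquad h''=h-h' .
$$
The function $h''$ vanishes outside a set of $\mu$-measure at most $\nu$. By Hölder's inequality,
$$
\|h''\|_\mu\le(\kappa_\lambda\nu)^\theta\le(c_0C_1)^\theta\mathcal L^{-1/2}\le\varepsilon\eta_n.\tag{8}
$$
Integrating (7) over the levels below $t_h$ gives $\mu_n|h|^q\ge(1-\varepsilon)\mu|h'|^q$ for $q=2$ and $q=p$. In particular, $\|h\|_{\mu_n}\ge1-2\varepsilon$.

Let $a=\max(1,\|h\|_{\mu_n})$. Since $h/a\in\mathcal K(n)$, we have $|\mu_nh|\le a\sqrt{C\mathcal L/n}\le\varepsilon a$. It follows that
$$
(1-3\varepsilon)a\le\frac{\hat\sigma_\lambda}{\sigma_\lambda}\le a,\qquad\|h\|_{p,\mu_n}\le2a\hat\kappa_\lambda^\theta,\qquad\|h'\|_{p,\mu}\le4a\hat\kappa_\lambda^\theta.\tag{9}
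$$
Thus $h/a\in\mathcal K(n\wedge4^{1/\theta}\hat\kappa_\lambda)$. Since $|T(\lambda)|\le\sqrt n|\mu_n(h/a)|/(1-3\varepsilon)$, Lemma C.1 completes the proof. ∎

## D Proof of Proposition 3.2

### D.1 Gaussian bounds

Let $W_Q$ be the centred Gaussian process with covariance $\operatorname{Cov}_Q(h_1,h_2)$. We can write $W(\lambda)=W_\mu h_\lambda$ and $W^*(\lambda)=(\sigma_\lambda/\hat\sigma_\lambda)W_{\mu_n}h_\lambda$.

Bound the expected maximum over a net of small fixed radius $v$ by $\sqrt{2\log(2\mathcal N)}$, and bound the remainder by (T4). Lemma 2.1 then gives, for every $\varepsilon>0$,
$$
\mathbb E\sup_{\mathcal H_Q(k,0)}|W_Qh|\le(1+\varepsilon/2)\sqrt{2\ell(k)}+C .
$$
Gaussian concentration and a union bound over $k=\ell^{-1}(j)$ give, uniformly in $Q$,
$$
\sup_{k\ge1}\ \sup_{h\in\mathcal H_Q(k,0)}\big\{|W_Qh|-(1+\varepsilon)\sqrt{2\ell(k)}\big\}=O_{\mathbb P}(1).\tag{10}
$$
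With $Q=\mu_n$, this proves the bound on $\hat c$.

The map $h\mapsto h-[h]_B$ is a contraction in $L^2(Q)$. On $\mathcal H_Q(k,0)$ its values have norm at most $C_kB^{1-p/2}$. So (T4) also gives
$$
\lim_{B\to\infty}\ \sup_Q\ \mathbb E\sup_{\mathcal H_Q(k,0)}|W_Q(h-[h]_B)|=0.\tag{11}
$$

### D.2 Reduction to finitely many functions

**Lemma D.1.** *Assume (1), and fix $k\ge1$ and $\zeta>0$. There are constants $B,J$ and, for each $n$, a nonrandom partition $\Lambda_1,\dots,\Lambda_J$ of $\Lambda$ and nonrandom functions $\chi_1,\dots,\chi_J$ bounded by $B$, with the following property. For large $n$, with probability at least $1-\zeta$, for all $j$ and all $\lambda\in\Lambda_j$:*

- *if $\hat\kappa_\lambda\le k$, then $|T(\lambda)-\mathbb G_n\chi_j|\le\zeta$ and $|W^*(\lambda)-W_{\mu_n}\chi_j|\le\zeta$;*
- *if $\kappa_\lambda\le k$, then $|W(\lambda)-W_\mu\chi_j|\le\zeta$.*

*Proof.* Fix $\beta\in(1/p,1/2)$. Apply (T2) with $\nu=2^{-j}$ and failure probability $q2^{-j}$, for all $j\ge1$. This shows that
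$$
\Xi_n:=\sup_H\frac{|\mathbb G_nH|}{(\mu H+\mu_nH)^\beta}=O_{\mathbb P}(1).
$$
Work on the event from the proof of Proposition 3.1(b), with $\alpha=1/n$, and keep the notation of that proof. By (1) and (8), $\|h''\|_\mu=o(\log^{-1/2}n)$. Hence, uniformly on $\Lambda$,
$$
\sqrt n\,\mu|h''|\le\sqrt{n\nu}\,\|h''\|_\mu\to0 .
$$

Let $\hat\kappa_\lambda\le k$, put $\tilde h=h/a$, and consider $H=\{\pm\tilde h>t\}$ for $t>0$. If $t<t_h/a$ or $\mu H\le\mu_nH$, then (9) gives $\mu H+\mu_nH\le C_k(1\vee t)^{-p}$. Otherwise $|\mathbb G_nH|\le\sqrt n\,\mu H$. Integrating in $t$ gives, for $B\ge1$,
$$
|\mathbb G_n\tilde h|\le C_k\Xi_n+o(1),\qquad|\mathbb G_n(\tilde h-[\tilde h]_B)|\le C_k\Xi_nB^{1-p\beta}+o(1).\tag{12}
$$

Next, $|(\mu_n-\mu)[\tilde h]_B^2|\le2B^2\Xi_n/\sqrt n$. Under both $\mu$ and $\mu_n$, the $L^2$ norm of $\tilde h-[\tilde h]_B$ is at most $C_kB^{1-p/2}+o(1)$. So $\|\tilde h\|_\mu-\|\tilde h\|_{\mu_n}\to0$. The larger of these two norms equals one. Therefore $a\to1$ and $\hat\sigma_\lambda/\sigma_\lambda\to1$ in probability, uniformly over $\hat\kappa_\lambda\le k$.

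Since $a\le2$ with probability tending to one, the proof of (12) also applies to $h$ itself. Thus
$$
|T(\lambda)-\mathbb G_n[h_\lambda]_B|\le C_k\Xi_nB^{1-p\beta}+o_{\mathbb P}(1).
$$
Moreover, $h_\lambda/2\in\mathcal H_{\mu_n}(C_k,0)$ when $\hat\kappa_\lambda\le k$, and $h_\lambda\in\mathcal H_\mu(k,0)$ when $\kappa_\lambda\le k$. By (10) and (11), truncation at a large $B$ has a uniformly small effect on $W^*$ and $W$ as well.

Fix such a $B$. By (T1), $\Lambda$ splits into $J=J(B,v)$ cells, possibly empty, on each of which $[h_\lambda]_B$ is within $v$ in $L^2(\mu)$ of one function $\chi_j$ of the same form. For small $v$, (T1) and (T4) make the oscillations of the three processes within cells as small as required. ∎

### D.3 Proof of (a)

By Proposition 3.1(b) and (10), the supremum over those $\lambda$ with $\kappa_\lambda\vee\hat\kappa_\lambda>k$ is at most
$$
O_{\mathbb P}(1)\,\sup_{x>k}\frac{\sqrt{1+\ell(x)}}{\phi(x)} .
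$$
This is small for large $k$, under any coupling.

For the other $\lambda$, apply Lemma D.1 and write $\chi=(\chi_j)_{j\le J}$. These functions are bounded. The multivariate CLT, applied along subsequences on which the covariance matrix converges, shows that the Prokhorov distance between the laws of $\mathbb G_n\chi$ and $W_\mu\chi$ tends to zero.

By Strassen's theorem, the two vectors can be coupled so that their difference tends to zero in probability. Draw the sample and $W_\mu$ from their conditional laws given these vectors. Letting $k\to\infty$ and $\zeta\to0$ slowly with $n$ proves (a). ∎

### D.4 Asymptotic independence of the penalties

The ratios $\hat\kappa_\lambda$ need not be uniformly consistent, so part (b) needs a further argument. Keep $k$ and the partition fixed, and put
$$
Y_j=k\wedge\inf_{\lambda\in\Lambda_j}\hat\kappa_\lambda\in[1,k].
$$
Consider a subsequence along which $\operatorname{Cov}_\mu\chi\to\Sigma$ and $(\mathbb G_n\chi,Y)$ converges in law to $(\xi,Y_\infty)$. We claim that $\xi$ and $Y_\infty$ are independent.

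For $t\in\mathbb R^J$, let $\mu^t=(1+n^{-1/2}\langle t,\chi-\mu\chi\rangle)\mu$. We can write $\mu^t=(1-\tau)\mu+\tau\tilde\mu$, where $\tau=O(n^{-1/2})$ and $\tilde\mu\le2\mu$ is a probability. A sample from $\mu^t$ is obtained by replacing each $Z_l$, independently with probability $\tau$, by a fresh draw from $\tilde\mu$.

Condition on the original sample. In each cell with $Y_j<k$, choose $\lambda$ with $\hat\kappa_\lambda\le k\wedge(Y_j+1/n)$. With probability tending to one, $h=h_\lambda$ has empirical variance close to one, and (9) gives $\mu_n|h|^p+\mu|h'|^p\le C_k$. Except with probability $2n\tau\nu\to0$, all fresh points satisfy $h=h'$.

By Markov's inequality, the vector $(h(Z_l))_{l\le n}$ therefore changes by $o_{\mathbb P}(1)$ in normalised $\ell^p$ norm. Hence $\hat\kappa_\lambda$ changes by $o_{\mathbb P}(1)$, and the new value of $Y_j$ is at most $Y_j+o_{\mathbb P}(1)$.

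The density $d\mu^t/d\mu$ tends uniformly to one, so $\mu^t$ also satisfies (1). The same argument thus applies with $\mu$ and $\mu^t$ exchanged. The two limit laws of $Y$ dominate each other stochastically, so they coincide. By Le Cam's third lemma, for every bounded continuous $\varphi$ and every $t$,
$$
\mathbb E\big[\varphi(Y_\infty)e^{\langle t,\xi\rangle-t^T\Sigma t/2}\big]=\mathbb E\,\varphi(Y_\infty).
$$
Uniqueness of Laplace transforms shows that $\mathbb E[\varphi(Y_\infty)\mid\xi]$ is constant. This proves the claim.

### D.5 Proof of (b)

Let $M=\sup_\Lambda\{|T(\lambda)|-\pi(\hat\kappa_\lambda)\}$. Up to an event of vanishing probability, the band covers the curve exactly when $M\le\hat c$. Let $F^*$ be the conditional distribution function of $M^*$.

*Localisation.* Some $\lambda\in\Lambda$ has bounded $\kappa_\lambda$. For this $\lambda$, Markov's inequality and (9) give $\hat\kappa_\lambda=O_{\mathbb P}(1)$. So $M$ and $M^*$ are bounded below in probability.

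Apply Proposition 3.1(b) and (10) with $\varepsilon/2$. The terms of both suprema are at most $O_{\mathbb P}(1)-(\varepsilon/2)\sqrt{2\ell(\hat\kappa_\lambda)}$. Hence $M$ and $M^*$ are tight. Moreover, given $\zeta>0$, there is $k$ such that restricting both suprema to $\hat\kappa_\lambda\le k-1$ leaves them unchanged, with probability at least $1-\zeta$ for large $n$.

*Comparison of laws.* Choose a continuous nondecreasing function $\bar\pi:[1,k]\to[0,\infty]$ with $\bar\pi\ge\pi$, equal to $\pi$ on $[1,k-1]$ and infinite at $k$. Define the continuous function
$$
\Psi(x,y)=\max\Big\{-\pi(k),\ \max_j\big(|x_j|-\bar\pi(y_j)\big)\Big\}.
$$
By Lemma D.1, with probability at least $1-2\zeta$,
$$
|M-\Psi(\mathbb G_n\chi,Y)|\le\zeta,\qquad|M^*-\Psi(W_{\mu_n}\chi,Y)|\le\zeta .
$$

Take a subsequence as in D.4. Given the data, $W_{\mu_n}\chi$ is Gaussian, with covariance tending to $\Sigma$ in probability. By D.4, the pairs $(\mathbb G_n\chi,Y)$ and $(W_{\mu_n}\chi,Y)$ have the same limit law.

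Let $F_y$ be the distribution function of $\Psi(\xi,y)$. It is continuous in $y$ for the Lévy metric. By Markov's inequality, $F^*$ is within $O(\sqrt\zeta)$ of $F_Y$, except with probability $O(\sqrt\zeta)+o(1)$. Since $\zeta$ is arbitrary, the Prokhorov distance between the laws of $(M,F^*)$ and $(M^*,F^*)$ tends to zero.

*Continuity of the limits.* By Lemma 2.1, the empirically standardised weights with $\hat\kappa_\lambda\le k$ split into at most $C_ku^{-C}$ cells of radius $u$ in $L^2(\mu_n)$. Replace $W^*$ on each cell by its value at the centre. By (T4), this changes the restricted supremum by at most $C_ku\sqrt{\log(2/u)}$ in conditional mean.

By (T5) and Markov's inequality, the restricted supremum falls in any interval of length $\sqrt u$ with conditional probability at most $C_k\sqrt{u\log(2/u)}$. Together with the localisation step, this shows that every limit in law of $F^*$ is almost surely continuous.

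Consequently $F^*(M)$ has the same limit law as $F^*(M^*)$, namely the uniform law on $[0,1]$. Hence $\mathbb P(M\le\hat c)\to1-\alpha$. ∎

## E Proof of Proposition 3.3

We use a prior with independent signs, as in [15]. Write $k=k_N$, $\bar n=NP_N$, $D=\log k$ and $\bar r=\max(1,r)$. Inner products refer to Lebesgue measure on $[0,1]$.

### E.1 Construction of the perturbations

We construct the following objects:

- an integer $m\le k$ with $\bar r\log m\sim\ell(k)$;
- functions $\varphi_{lj}$, for $l\le\bar r$ and $j\le m$, with disjoint supports and unit $L^2$ norm;
- one perturbation for each $\mathbf j=(j_l)\in\{1,\dots,m\}^{\bar r}$, whose weight is written $1+\sigma_{\mathbf j}h_{\mathbf j}$ with $\int h_{\mathbf j}=0$ and $\int h_{\mathbf j}^2=1$.

They will satisfy, uniformly in the indices,
$$
\|\varphi_{lj}\|_\infty^2+\|h_{\mathbf j}\|_\infty^2\le\frac{Ck}D,\qquad
\langle h_{\mathbf j},\varphi_{lj_l}\rangle\to\bar r^{-1/2},\qquad
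\sum_l\sum_{j\ne j_l}|\langle h_{\mathbf j},\varphi_{lj}\rangle|\to0.\tag{13}
$$

**Case $K=1$.** Take $m=\lfloor D/\log D\rfloor-1$, so that $D^m\le k/D$. Take weights proportional to $e^{-D^jx}$, and
$$
\varphi_{1j}(x)\propto e^{-D^jx}\,\mathbf 1\{D^{-1/2}\le D^jx<D^{1/2}\}.
$$
Direct integration gives $\langle h_j,\varphi_{1j}\rangle\to1$ and $|\langle h_j,\varphi_{1i}\rangle|\le CD^{-|i-j|/2}$. So (13) holds.

**Case $K\ge2$.** Fix $0<a_1<\dots<a_r<1$, and put $b_l=\prod_{l'\ne l}|a_l-a_{l'}|$. Choose a polynomial $\rho$ of degree less than $r$ with $e^{2\rho(a_l)}=b_l$. Put $\tau=D/k$, $m=\lfloor k/D^3\rfloor$ and $c_{lj}=a_l+2jD\tau$. Note that $c_{lj}\to a_l$ uniformly. Take weights proportional to
$$
v_{\mathbf j}(x)=\exp\Big\{\rho(x)-\tau^{-2}\prod_l(x-c_{lj_l})^2\Big\}.
$$
They belong to the family because $2r\le K$. Take also
$$
\varphi_{lj}(x)\propto e^{-b_l^2(x-c_{lj})^2/\tau^2}\,\mathbf 1\{|x-c_{lj}|<D\tau\}.
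$$

We have $v_{\mathbf j}(x)\le C\exp\{-\min_l(x-c_{lj_l})^2/(C\tau^2)\}$, and $v_{\mathbf j}(c_{lj_l}+\tau y)\to\sqrt{b_l}\,e^{-b_l^2y^2}$. By dominated convergence, each of the $r$ peaks contributes $(1+o(1))\tau\sqrt{\pi/2}$ to $\int v_{\mathbf j}^2$, while $\int v_{\mathbf j}=O(\tau)$. This gives the first two parts of (13).

On the supports of the other functions $\varphi_{lj}$, we have $|h_{\mathbf j}|\le C\sqrt\tau$. Since $\int\varphi_{lj}\le C\sqrt\tau$, the last sum in (13) is $O(m\tau)=o(1)$.

### E.2 Construction of the codes

Let $\Delta^2=2(1-\varepsilon)\log m$. For independent uniform signs $\omega_{lj}$, put
$$
q_\omega=1+\Delta\bar n^{-1/2}\sum_{l,j}\omega_{lj}\varphi_{lj}.
$$
By (13), $\|q_\omega-1\|_\infty^2\le Ck/\bar n\to0$.

Let $U_1,\dots,U_{N^3}$ be independent and uniform on $[0,1]$. Set $G(\mathbf x)=-1$ if the fractional part of $x_2+U_{\lceil N^3x_1\rceil}$ is less than $P_Nq_\omega(x_1)$, and $G(\mathbf x)=1$ otherwise.

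For every $U$, the failure probability is $P_N\int q_\omega$, and $X_1$ given failure has density $q_\omega/\int q_\omega$. By (13), uniformly in $\omega$ and $\mathbf j$,
$$
R_{\mathbf j}-1=\frac{\sigma_{\mathbf j}\Delta}{\sqrt{\bar n}}\Big(\bar r^{-1/2}\sum_l\omega_{lj_l}+o(1)\Big).\tag{14}
$$

For these perturbations, $\sigma_\lambda\sim\sigma_{\mathbf j}$ and $\kappa_\lambda\le Ck/D$. There are at most $e^{\bar rD}$ of them, and $n/\bar n\to1$ in probability. Bernstein's inequality applied to $h_{\mathbf j}$ and $h_{\mathbf j}^2$ then gives $\hat\sigma_\lambda\sim\sigma_{\mathbf j}$ and $\hat\kappa_\lambda\le Ck/D$ for all of them, with probability tending to one.

### E.3 Some signs cannot be recovered

With probability tending to one, the $N$ values of $\lceil N^3x_1\rceil$ are distinct. By Bernstein's inequality, the averages of $\varphi_{lj}^2$ over the design also tend uniformly to one. Condition on such a design. After integrating out $U$, the failure indicators given $\omega$ are independent Bernoulli variables with parameters $P_Nq_\omega(x_1)$.

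Consider the indicators of the runs in the support of $\varphi_{lj}$. Let $L_\pm$ be their likelihood ratio under $\omega_{lj}=\pm1$, relative to independent Bernoulli$(P_N)$ variables. Since $P_N\to0$, a Taylor expansion shows that under this reference law $\log L_\pm$ has mean $-(1+o(1))\Delta^2/2$ and variance $(1+o(1))\Delta^2$.

Put $\gamma=\varepsilon/(2\bar r+2)$. Call $(l,j)$ *ambiguous* if $|\log L_\pm+\Delta^2/2|\le\gamma\log m$ for both signs. By Chebyshev's inequality, this event has reference probability at least $1/2$ for large $N$. Under either sign, its probability is therefore at least $\frac12m^{-1+\varepsilon-\gamma}$.

These events are independent. So, with probability tending to one, the ambiguous pairs can be arranged into at least $m^{\varepsilon-\gamma}/5$ disjoint tuples $\mathbf j$.

Given the data, the signs are independent. Each value of an ambiguous sign has posterior probability at least $\frac12m^{-2\gamma}$. Call a tuple *missed* if all its signs are opposite to the sign of $\tilde R_{\mathbf j}-1$, counting zero as positive. The disjoint tuples are missed independently, each with probability at least $2^{-\bar r}m^{-2\gamma\bar r}$. Since $\varepsilon-\gamma-2\gamma\bar r=\gamma>0$, some tuple is missed with probability tending to one.

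For that tuple, (14) gives
$$
|\tilde R_{\mathbf j}-R_{\mathbf j}|\ge(1-o(1))\,\sigma_{\mathbf j}\Delta\sqrt{\bar r/\bar n}=(1-o(1))\sqrt{1-\varepsilon}\;\sigma_{\mathbf j}\sqrt{2\ell(k)/\bar n}.
$$
Since $\sqrt{1-\varepsilon}>1-\varepsilon$, the event in the proposition has probability tending to one on average over $(\omega,U)$. The same is then true for some deterministic choice of $(\omega,U)$ for each $N$. ∎

## F Proof of Proposition 4.1

Here $\lambda=\delta$. Given failure, $Y=\delta(X_i-\mathbb E_\mu X_i)$ is log-concave by Prékopa's theorem, and $w_\delta$ is proportional to $e^Y$. Let $v$ be the standard deviation of $Y$. The density of $Y$ is at most $1/v$, and $\mathbb P(|Y|>tv)\le e^{1-t}$ [19].

Suppose first that $v\le1/(2p)$. The tail bound gives $\|e^Y-1\|_p\le C_pv$. The density bound gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge v/8$. Hence
$$
v\sqrt{\operatorname{Var}e^Y}\ge\mathbb E[Y(e^Y-1)]\ge(\mathbb EY_+)^2\ge v^2/64,
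$$
and $\kappa_\delta\le C_p$.

Suppose next that $v>1/(2p)$. The density bound shows that $|\log(w_\delta/R_\delta)|\ge1/(8p)$ with probability at least $1/2$. So $R_\delta\le C_p\sigma_\delta$, and
$$
\kappa_\delta^\theta\le C_p\,\|w_\delta\|_{p,\mu}/\|w_\delta\|_\mu .
$$
Let $A(t)=\log\mathbb E_\mu e^{tX_i}$. Each tilt of the input law given failure is a Gaussian law with identity covariance, restricted to a convex set. The Brascamp–Lieb variance inequality therefore gives $A''\le1$. It follows that
$$
\frac d{dq}\frac{A(q\delta)}q=\frac1{q^2}\int_0^{q\delta}tA''(t)\,dt\le\frac{\delta^2}2 .
$$
Integrating from $2$ to $p$ bounds the ratio of norms by $e^{(p-2)\delta^2/2}$. Since $1/\theta=2p/(p-2)$, we obtain $\kappa_\delta\le C_pe^{p\delta^2}$. ∎
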